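\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EDF}{\textnormal{EDF}}
\newcommand{\Tint}{\mathring{\Theta}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Coverage of Calibration Bands\\
within the Exponential Dispersion Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calibration band is a collection of intervals, one for each response, that
contain all the true means at once with a prescribed probability.
Delong--Gatti--W\"uthrich (2025) constructed such a band for independent
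responses with ordered means in any exponential dispersion family. Their proof
of its coverage passes through four auxiliary results, and it draws on the
theory of stochastic orders and on a convolution formula. We prove the same
theorem, for the same band and under the same assumptions, directly from the
form of the density. Two one-line identities show that each weighted partial sum
of the responses is unlikely to leave a deterministic interval whose endpoints
are quantiles. If no sum leaves its interval, the band covers the means by its
very definition. The proof takes about one page, and it makes no distinction
between discrete, continuous and mixed distributions.
\end{abstract}

\section{Introduction}

Mean estimates are computed from noisy data, and before relying on them one
would like to know whether they are compatible with the observed responses. A
\textit{calibration band} addresses this question. It assigns an interval to
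every response in such a way that, with probability at least $1-\alpha$, no true
mean is missed. The hypothesis that given estimates equal the true means can
then be rejected as soon as one of them leaves the band.

For ordered means, bands that are valid at every sample size were given by
Yang--Barber \cite{YB} for sub-Gaussian responses. Dimitriadis et
al.~\cite{DDHPZ} treat binary responses by applying the bounds of
Clopper--Pearson \cite{CP} to blocks of consecutive observations, and
D\"umbgen--L\"uthi \cite{DL} give a related construction for quantile curves.
Delong et al.~\cite{DGW} carry the binary construction over to the whole
exponential dispersion family (EDF); we refer to Gatti \cite{Gatti} for a recent
application. Their main result, Theorem 4.1 in \cite{DGW}, states that the band
has the required coverage. Their proof is the only one for the whole EDF that we
are aware of. It first validates confidence bounds for a single response, and it
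then transfers these bounds to blocks by means of the likelihood ratio order,
the usual stochastic order and the convolution formula of the EDF.

We give a shorter and self-contained proof in this paper. As in
\cite{DGW, DDHPZ}, we compare each block to a block with equal parameters, and
we conclude by a union bound. The simplification is that we never study the
distribution of the confidence bounds. We only look at the probability that a
weighted partial sum falls below a fixed number, and we regard it as a function
of the canonical parameters. One identity shows that this function is monotone
in each argument, and a second one gives its value on the diagonal. The theorem
follows by taking the fixed number to be a quantile.

The individual ideas are classical, and our contribution is to show that nothing
else is needed. The first identity is the single crossing argument for monotone
likelihood ratios; see Lehmann \cite{Lehmann}, Karlin--Rubin \cite{KR} and Lemma
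3.4.2 of Lehmann--Romano \cite{LR}. The second one is the usual computation of
the law of a sufficient statistic, see Section 2.7 of \cite{LR}, and it recovers
the convolution formula found in J{\o}rgensen \cite{Jorgensen}. Trading a
confidence bound for a fixed threshold is Neyman's \cite{Neyman} duality between
confidence sets and acceptance regions; in the context of isotonic bands,
compare Lemma B1 of \cite{DDHPZ} and the binomial critical values in \cite{DL}.
These references are given for credit, and none of them is invoked in the proof.

\medskip
\noindent{\bf Organization.} Section \ref{sec setting} recalls the EDF and the
definition of the band. In Section \ref{sec tails}, we state the only auxiliary
result that we use. Section \ref{sec main} contains the main theorem together
with a comparison of the two proofs, and Section \ref{sec conclusion} concludes.
The proofs are given in full in the appendix.

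\section{The exponential dispersion family and its calibration bands}
\label{sec setting}

We fix a dispersion parameter $\varphi>0$ and a cumulant function
$\kappa:\Theta\to\R$ on an effective domain $\Theta\subseteq\R$, and we drop
both from the notation. For a canonical parameter $\theta\in\Theta$ and a volume
$v>0$, set
\begin{equation}\label{density}
  f(y;\theta,v)=\exp\Bigl\{\frac{v}{\varphi}\bigl(y\theta-\kappa(\theta)\bigr)\Bigr\},
  \qquad y\in\R.
\end{equation}
We write $Y\sim\EDF(\theta,v)$ if $Y$ has density $f(\cdot\,;\theta,v)$ w.r.t.~a
$\sigma$-finite measure $\nu$ on $\R$ that satisfies
$\int f(y;t,v)\,\nu(dy)=1$ for all $t\in\Theta$. This is the usual definition,
with the normalizing factor $\exp\{a(y;v/\varphi)\}$ absorbed into $\nu$. The
measure $\nu$ may thus depend on the volume, but not on the canonical parameter.

Throughout, $Y_1,\dots,Y_n$ are independent responses with
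$Y_i\sim\EDF(\theta_i,v_i)$, underlying measures $\nu_i$ and means
$\mu_i=\E[Y_i]$. We work under Assumptions 3.1 and 3.2 of \cite{DGW}, which we
combine as follows.

\begin{ass}\label{ass}
The interior $\Tint$ of the effective domain is non-empty and contains
$\theta_1,\dots,\theta_n$, and none of the measures $\nu_i$ is concentrated on a
single point.
\end{ass}

The definition of the band presupposes two textbook facts, which hold under this
assumption. First, $\kappa'$ is strictly increasing on the interval $\Tint$, and
$\EDF(\theta,v)$ has mean $\kappa'(\theta)$ for $\theta\in\Tint$; we refer to
J{\o}rgensen \cite{Jorgensen}. We denote the mean parameter space by
$\M=\kappa'(\Tint)$ and the canonical link by $h=(\kappa')^{-1}:\M\to\Tint$, so
that $h(\mu_i)=\theta_i$. Second, the symbol $\EDF(\theta,v)$ refers to a single
distribution for $\theta\in\Tint$. Indeed, \eqref{density} gives
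$\E[e^{rY}]=\exp\{v(\kappa(\theta+r\varphi/v)-\kappa(\theta))/\varphi\}$ for $r$
near zero, and a moment generating function that is finite near zero determines
the distribution; see Section 30 of Billingsley \cite{Billingsley}. We may
therefore set
\begin{equation*}
  F(y;\theta,v)=\p(Y\le y)\quad\textrm{and}\quad F^{*}(y;\theta,v)=\p(Y<y),
  \qquad\textrm{for } Y\sim\EDF(\theta,v).
\end{equation*}

The band of Delong et al.~\cite{DGW} is built from the aggregated volumes and
the weighted partial sums
\begin{equation*}
  v_{j:k}=\sum_{i=j}^k v_i\quad\textrm{and}\quad
  Z_{j:k}=\frac{1}{v_{j:k}}\sum_{i=j}^k v_iY_i,
  \qquad\textrm{for } 1\le j\le k\le n,
\end{equation*}
and, for $\delta\in(0,1)$, from the bounds
\begin{align}
  l^{\delta}(y,v)&=\inf\bigl\{\mu\in\M \,\big|\, F^{*}(y;h(\mu),v)\le 1-\delta\bigr\},
  \label{lower}\\
  u^{\delta}(y,v)&=\sup\bigl\{\mu\in\M \,\big|\, F(y;h(\mu),v)\ge\delta\bigr\}.
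  \label{upper}
\end{align}
Here and below, $\inf\emptyset=\sup\M$ and $\sup\emptyset=\inf\M$. Given a
non-empty \textit{set of ordered pairs}
$\J\subseteq\{(j,k)\,|\,1\le j\le k\le n\}$ and a confidence level
$1-\alpha\in(0,1)$, put $\delta=\alpha/(2|\J|)$ and
\begin{equation}\label{band}
  L_i^{\alpha}=\sup_{(j,k)\in\J\,:\,\theta_i\ge\theta_k} l^{\delta}(Z_{j:k},v_{j:k})
  \quad\textrm{and}\quad
  U_i^{\alpha}=\inf_{(j,k)\in\J\,:\,\theta_i\le\theta_j} u^{\delta}(Z_{j:k},v_{j:k}),
\end{equation}
for $1\le i\le n$. These quantities are measurable, because the sets in
\eqref{lower}--\eqref{upper} vary monotonically with $y$.

\section{Tail probabilities within the exponential dispersion family}
\label{sec tails}

We use two properties of the function in \eqref{density}, and both are read off
from its exponent. The first one is that two densities with the same volume
cross exactly once. That is, for $s<t$ in $\Theta$,
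\begin{equation}\label{crossing}
  \frac{f(y;t,v)}{f(y;s,v)}=\exp\Bigl\{\frac{v}{\varphi}(t-s)(y-c)\Bigr\},
  \qquad\textrm{with } c=\frac{\kappa(t)-\kappa(s)}{t-s}.
\end{equation}
The second one is that densities with the same canonical parameter $t\in\Theta$
multiply to a function of the same form,
\begin{equation}\label{product}
  \prod_{i=j}^k f(y_i;t,v_i)=f(\bar y;t,v_{j:k}),
  \qquad\textrm{with } \bar y=\frac{1}{v_{j:k}}\sum_{i=j}^k v_iy_i.
\end{equation}
Together, these identities control both tails of a weighted partial sum.

\begin{lemma}\label{tails}
Suppose that Assumption \ref{ass} holds, and let $1\le j\le k\le n$ be such that
$\theta_j\le\dots\le\theta_k$. Then, for all $z\in\R$,
\begin{equation*}
  \p(Z_{j:k}<z)\le F^{*}(z;\theta_j,v_{j:k})
  \quad\textrm{and}\quad
  \p(Z_{j:k}\le z)\ge F(z;\theta_k,v_{j:k}).
\end{equation*}
\end{lemma}

In the language of stochastic orders, this statement is Lemma 3.6 of \cite{DGW}.
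We derive it from \eqref{crossing}, \eqref{product} and Fubini's theorem. The
derivation also shows that the distributions $\EDF(t,v_{j:k})$ exist, which is
implicit in \eqref{band}.

\section{Coverage of the calibration bands}
\label{sec main}

\subsection{Main result}

\begin{theo}[Delong et al.~\cite{DGW}, Theorem 4.1]\label{main}
Suppose that Assumption \ref{ass} holds and that the independent responses
$Y_i\sim\EDF(\theta_i,v_i)$ satisfy $\theta_1\le\dots\le\theta_n$. For every
non-empty set of ordered pairs $\J$ and every confidence level
$1-\alpha\in(0,1)$, the band in \eqref{band} fulfills
\begin{equation*}
  \p\Bigl(L_i^{\alpha}\le\mu_i\le U_i^{\alpha}\,
  \textnormal{ for all }\, i\in\{1,\dots,n\}\Bigr)\ge 1-\alpha.
\end{equation*}
\end{theo}

We emphasize that ties among the canonical parameters, unequal volumes and
distributions with atoms are all allowed. The proof exhibits an explicit event
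on which the band covers, namely,
\begin{equation}\label{event}
  A=\bigl\{a_{j:k}\le Z_{j:k}\le b_{j:k}\,\textrm{ for all }(j,k)\in\J\bigr\},
\end{equation}
where $a_{j:k}$ is a $\delta$-quantile of $\EDF(\theta_j,v_{j:k})$ and $b_{j:k}$
is a $(1-\delta)$-quantile of $\EDF(\theta_k,v_{j:k})$. These two quantiles are
defined by four inequalities, and each of them is used once. Two of them give
$\p(A)\ge1-\alpha$ through Lemma \ref{tails}. The other two show that, on $A$,
the means $\mu_k$ and $\mu_j$ belong to the sets in \eqref{lower} and
\eqref{upper}, respectively.

\subsection{Comparison with Delong--Gatti--W\"uthrich's proof}

The proof in \cite{DGW} rests on Propositions 3.4, 3.5 and 3.7 and on Lemma 3.6
of that paper. We keep its final union bound, and the remaining steps change as
follows.

\begin{itemize}
\item \textit{Confidence bounds.} Proposition 3.5 of \cite{DGW} validates
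$l^\delta$ and $u^\delta$ for one response by comparing $F(Y;\theta,v)$ and
$F^{*}(Y;\theta,v)$ to a uniform random variable. Proposition 3.7 then applies
this to two auxiliary random variables $Z^{-}_{j:k}$ and $Z^{+}_{j:k}$, and it
carries a stochastic ordering through the maps $l^\delta$ and $u^\delta$. Both
propositions disappear. On the event \eqref{event}, we only need that an element
of a set lies between the infimum and the supremum of this set.

\item \textit{Stochastic orders.} Proposition 3.4 and Lemma 3.6 of \cite{DGW}
import two results of Shaked--Shanthikumar \cite{SS}: the likelihood ratio order
implies the usual stochastic order (Theorem 1.C.1), and the latter is preserved
by non-decreasing functions of independent random variables (Theorem 1.A.3). We
replace both by the single integral \eqref{sign} below, whose integrand is
non-positive. No order between distributions and no coupling is introduced.

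\item \textit{Convolution.} Lemma 3.6 of \cite{DGW} also imports the convolution
formula in Corollary 2.15 of W\"uthrich--Merz \cite{WM}. Here, this formula is
the integrated form of \eqref{product}.
\end{itemize}

\section{Conclusion}
\label{sec conclusion}

We derived the coverage of the calibration bands of Delong et al.~\cite{DGW}
from two identities for the EDF density, the definition of a quantile and a
union bound. The band and its guarantee are unchanged. Since the regression
version of the band and the tests for calibration and auto-calibration in
Sections 6 and 7 of \cite{DGW} are deduced from Theorem \ref{main}, they can be
based on this shorter argument as well.

\newpage
\appendix

\section{Proofs}

\begin{proof}[\normalfont\bfseries Proof of Lemma \ref{tails}]
Let $H$ be one of the half-lines $(-\infty,z)$ and $(-\infty,z]$. For arbitrary
$t_j,\dots,t_k\in\Tint$, denote by $p(t_j,\dots,t_k)$ the probability of
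$\{Z_{j:k}\in H\}$ when $Y_j,\dots,Y_k$ are independent with these canonical
parameters.

\textit{The function $p$ is non-increasing in each argument.} Fix an index
$j\le i\le k$ and all arguments other than $t_i$, and set
\begin{equation*}
  g(y)=\p\biggl(\frac{v_iy+\sum_{j\le m\le k,\,m\ne i}v_mY_m}{v_{j:k}}\in H\biggr),
  \qquad y\in\R.
\end{equation*}
This function is bounded and non-increasing, and Fubini's theorem gives
$p=\int g(y)f(y;t_i,v_i)\,\nu_i(dy)$. Let $s<t$ be in $\Tint$ and take $c$ from
\eqref{crossing}. As both densities integrate to one, we may subtract the
constant $g(c)$ from $g$, so raising $t_i$ from $s$ to $t$ changes $p$ by
\begin{equation}\label{sign}
  \int\bigl(g(y)-g(c)\bigr)\bigl(f(y;t,v_i)-f(y;s,v_i)\bigr)\,\nu_i(dy).
\end{equation}
The second factor has the sign of $y-c$ by \eqref{crossing}, whereas the first
factor vanishes or has the opposite sign. The integral is thus non-positive.

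\textit{The value of $p$ on the diagonal.} Let $\nu$ be the image of
$\nu_j\otimes\dots\otimes\nu_k$ under the map $(y_j,\dots,y_k)\mapsto\bar y$. If
all canonical parameters are equal to some $t\in\Theta$, integrating
\eqref{product} over $\{\bar y\in B\}$ gives
$\p(Z_{j:k}\in B)=\int_B f(y;t,v_{j:k})\,\nu(dy)$ for every Borel set $B$. The
measure $\nu$ does not depend on $t$, and it is $\sigma$-finite because it
integrates a strictly positive function to one. Hence,
$Z_{j:k}\sim\EDF(t,v_{j:k})$ in this case.

By the first step, we have
\begin{equation*}
  p(\theta_k,\dots,\theta_k)\le p(\theta_j,\dots,\theta_k)\le p(\theta_j,\dots,\theta_j).
\end{equation*}
By the second step, the right-hand side equals $F^{*}(z;\theta_j,v_{j:k})$ for
$H=(-\infty,z)$, and the left-hand side equals $F(z;\theta_k,v_{j:k})$ for
$H=(-\infty,z]$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem \ref{main}]
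For $(j,k)\in\J$, the quantiles
$a_{j:k}=\min\{z\,|\,F(z;\theta_j,v_{j:k})\ge\delta\}$ and
$b_{j:k}=\min\{z\,|\,F(z;\theta_k,v_{j:k})\ge1-\delta\}$ satisfy
\begin{align}
  F^{*}(a_{j:k};\theta_j,v_{j:k})&\le\delta,
  & F(b_{j:k};\theta_k,v_{j:k})&\ge1-\delta,\label{outer}\\
  F(a_{j:k};\theta_j,v_{j:k})&\ge\delta,
  & F^{*}(b_{j:k};\theta_k,v_{j:k})&\le1-\delta.\label{inner}
\end{align}
By Lemma \ref{tails} and \eqref{outer}, each of the events $\{Z_{j:k}<a_{j:k}\}$
and $\{Z_{j:k}>b_{j:k}\}$ has probability at most $\delta$. The event $A$ in
\eqref{event} therefore has probability at least $1-2|\J|\delta=1-\alpha$.

On $A$, we obtain from \eqref{inner} that, for all $(j,k)\in\J$,
\begin{equation*}
  F(Z_{j:k};h(\mu_j),v_{j:k})\ge\delta
  \quad\textrm{and}\quad
  F^{*}(Z_{j:k};h(\mu_k),v_{j:k})\le1-\delta.
\end{equation*}
That is, for $(y,v)=(Z_{j:k},v_{j:k})$, the mean $\mu_j$ belongs to the set in
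\eqref{upper} and the mean $\mu_k$ belongs to the set in \eqref{lower}. Since
$\kappa'$ is increasing, it follows that
\begin{equation*}
  \mu_i\le\mu_j\le u^{\delta}(Z_{j:k},v_{j:k})\ \textrm{ if }\theta_i\le\theta_j,
  \quad\textrm{and}\quad
  \mu_i\ge\mu_k\ge l^{\delta}(Z_{j:k},v_{j:k})\ \textrm{ if }\theta_i\ge\theta_k.
\end{equation*}
Taking the infimum and the supremum over these pairs gives
$L_i^{\alpha}\le\mu_i\le U_i^{\alpha}$ on $A$ for all $1\le i\le n$. If one of
the two index sets in \eqref{band} is empty, the corresponding inequality holds
because $\mu_i\in\M$.
\end{proof}

\end{document}
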